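# Exact robust flow decomposition with few fixed paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many paths must be fixed in advance so that every realization of an uncertain flow can be decomposed exactly by adjusting only the weights. Consider a positive nominal flow in an acyclic network with $m$ edges, whose paths have at most $\ell$ edges. Each flow value may deviate by a fraction $\delta\le\delta_0<1$, subject to a Bertsimas–Sim budget $\Gamma$. For fixed $\delta_0$ and nonnegative real weights, we prove that
$$O(m)\cdot\exp\big(O(\delta^2\min\{\Gamma,\ell\})\big)$$
paths suffice. This is optimal in the worst case up to the two constants. A randomized algorithm attains the bound up to a factor $\log m$, in time polynomial in the bound and without examining any scenario. Integer weights are possible when all nominal values exceed an explicit polynomial threshold. Finally, we extend the budgeted bound to all polyhedral cones in standard form, which gives a robust version of Carathéodory's theorem.

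## 1 Introduction

A flow decomposition describes a network flow by weighted paths. The paths may stand for vehicle routes or RNA transcripts, and the weights for capacities or abundances. When the flow is uncertain, the weights are usually easy to change and the paths are not.

Stinzendörfer, Schiewe and Oliveira [1] model this distinction by two adjustable robust problems. In *MA*, paths and weights are chosen after the scenario is revealed. In *LA*, a pool of paths is fixed beforehand and only the weights react. Their upper bound on the pool comes from decomposing every scenario separately, so it grows linearly with the number of scenarios. Their experiments suggest that this is far from the truth: *LA* used at most 19 paths where the bound was 5000.

For a complete budgeted or interval uncertainty set, counting scenarios is of little use. There can be $m^{\Omega(\Gamma)}$ extreme scenarios for a fixed budget $\Gamma$, and exponentially many for intervals. We determine what the pool size depends on instead, for flows whose relative deviation from a positive nominal flow is at most $\delta\le\delta_0<1$.

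Our contributions are the following. In the first and third items, constants depend only on $\delta_0$.

- In every acyclic network, $O(m)\exp(O(\delta^2\min\{\Gamma,\ell\}))$ paths decompose all scenarios exactly with real weights. With an extra factor $\log m$, such a pool is found by sampling (Theorems 9 and 10). In particular, linearly many paths suffice up to $\Gamma=1/\delta^2$, and for all of interval uncertainty if $\delta\le1/\sqrt\ell$.
- Series-parallel networks require $\Omega(m)\exp(\Omega(\delta^2\min\{\Gamma,\ell\}))$ paths in the worst case (Theorem 13).
- The upper bound holds with integer weights if every nominal value is at least $2mn/(1-\delta_0)$, where $n$ is the number of nodes. It fails for small nominal values (Theorem 11 and Remark 14).
- For every cone $\{x\ge0:Ax=0\}$ of dimension $d$ with a positive nominal point, $O(d)(1-\delta^2)^{-O(\Gamma)}$ extreme rays generate the whole budgeted set (Theorem 16).

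Section 2 reviews related work and Section 3 defines the problem. Section 4 reduces it to finding one suitable decomposition of the nominal flow. Section 5 treats acyclic networks, Section 6 treats general cones, and Section 7 concludes.

## 2 Literature review

### 2.1 Flow decomposition and robustness

A single flow in an acyclic network decomposes into at most $m$ paths. Minimizing their number is NP-hard [2], and integer programming is used in practice [3]. Adjustable robustness was introduced in [4] and budgeted uncertainty in [5]. The closest work on our problem is [1], which combines these notions with flow decomposition and solves instances with listed scenarios.

Semi-oblivious routing also fixes paths and adjusts weights. Zuzic, Haeupler and Roeyskoe [6] show that few random paths give polylogarithmically competitive congestion in undirected networks. We instead have to match a prescribed value on every edge.

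### 2.2 Selecting few vertices of a polytope

Geometrically, we seek few vertices whose convex hull contains a given set. The quantitative Steinitz theorem [7] does this for a ball, but shrinks it. Ivanov and Naszódi [8] retain a fraction $1/(5d^2)$ of the radius with $2d$ vertices. They also show that $O(d)$ vertices cannot in general retain more than a fraction $O(1/\sqrt d)$. For relative deviations, we show that no shrinking is needed.

For the cube, our bounds are essentially known. Litvak, Pajor, Rudelson and Tomczak-Jaegermann [9] show that the symmetric hull of $N\ge Ck$ random vertices of $[-1,1]^k$ contains a constant multiple of the cube's intersection with the ball of radius $\sqrt{\log(N/k)}$. The matching volume obstruction is due to Carl and Pajor [10] and Gluskin [11], and our lower bound is an instance of their argument. The new part is the upper bound for arbitrary networks and cones, whose coordinates are dependent and may have very different scales.

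We use the $\ell_1$ sparsifiers of Reis and Rothvoss [12] and Cohen and Peng [13]. Sparsification has been applied to Helly-type selection problems before [14, 15], and correcting the center by Carathéodory's theorem appears in [14]. Section 6 uses the known link between half-space depth and convex hulls [16], together with a coordinate-by-coordinate comparison in the style of Kanter [17] and Vaaler [18].

## 3 Flow decomposition with a fixed pool

Let $G=(V,E)$ be a directed acyclic graph with $n$ nodes, none isolated, and $m$ edges. Parallel edges are allowed. The source $s$ has no incoming edges, the sink $t$ has no outgoing edges, and all other nodes are *internal*. Let $\ell$ be the largest number of edges on an $s$-$t$-path.

Let $L\subseteq\mathbb R^E$ be the space of vectors satisfying flow conservation at internal nodes. The flows form the cone $K=L\cap\mathbb R^E_{\ge0}$, whose extreme rays are spanned by the incidence vectors $\mathbf 1_P$ of $s$-$t$-paths. We write $f(v)$ for the flow leaving $v\ne t$, and $|f|=f(s)$. For $\theta\in\mathbb R^E$, put $\theta(P)=\langle\theta,\mathbf 1_P\rangle$. Finally, $a_\pm=\max\{\pm a,0\}$.

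We fix a *nominal flow* $\hat f$ that is positive on every edge. Then $K$ spans $L$, and $d:=\dim L=m-n+2\le m$. The *relative deviation* of $f$ is the vector $g$ with $g_e=f_e/\hat f_e-1$.

**Definition 1 (Uncertainty set).** For $0<\delta<1$ and $\Gamma>0$, let
$$\mathcal U(\delta,\Gamma)=\Big\{f\in K:\ |g_e|\le\delta\ \text{ for all }e,\quad \sum_{e}|g_e|\le\delta\Gamma\Big\}.$$

This is the budgeted set of [5], intersected with the flow cone. For $\Gamma=m$ it is an interval set. An absolute budget $\sum_e|f_e-\hat f_e|\le\Gamma_{\rm abs}$, as used in [1], is covered by taking $\Gamma=\Gamma_{\rm abs}/(\delta\min_e\hat f_e)$.

**Problem 2 (Path pool problem).** A set $\mathcal P$ of $s$-$t$-paths *covers* a set $\mathcal U$ of flows if every $f\in\mathcal U$ equals $\sum_{P\in\mathcal P}w_P\mathbf 1_P$ for some real weights $w_P\ge0$. Find a small pool $\mathcal P$ that covers $\mathcal U$.

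A path may receive weight zero in a given scenario. Integer weights and inexact flows are treated in Section 5.3. Since $\mathcal U(\delta,\Gamma)$ spans $L$, every network needs at least $d$ paths.

**Example 3.** Let $H_k$ consist of $k$ pairs of parallel edges in series, with nominal value $F$ on every edge. Its paths correspond to sign vectors in $\{\pm1\}^k$. For a sign vector $\tau$, let $f^\tau$ have values $F(1+\delta\tau_i)$ and $F(1-\delta\tau_i)$ on the $i$-th pair. Then $f^\tau\in\mathcal U(\delta,2k)$, and the two paths $\pm\tau$ decompose it. The union of these decompositions contains all $2^k$ paths, however small $\delta$ is. For $k\geq 2$ and $\delta\le1/\sqrt k$, Theorem 9 gives a pool of $O(k)$ paths.

## 4 From one decomposition to a small pool

In this section, $L\subseteq\mathbb R^m$ is any $d$-dimensional subspace and $K=L\cap\mathbb R^m_{\ge0}$. A *decomposition* of $\hat x\in K$ is a finite sum $\hat x=\sum_i v_i$ of vectors on extreme rays of $K$. A set of rays covers $\mathcal U$ if its conic hull contains $\mathcal U$.

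**Definition 4 (Domination).** The decomposition $\hat x=\sum_iv_i$ *$M$-dominates* $x\in L$ if
$$\langle\theta,x\rangle\ \ge\ -M\sum_i\langle\theta,v_i\rangle_-\qquad\text{for all }\theta\in\mathbb R^m.$$

By separation, this says that $x=\sum_i\rho_iv_i$ with $0\le\rho_i\le M$. The number of terms may be exponential. To reduce it, call $c\ge0$ an *$\varepsilon$-sparsifier* of $(v_i)$ if, for all $\theta$,
$$(1-\varepsilon)\sum_i|\langle\theta,v_i\rangle|\ \le\ \sum_ic_i|\langle\theta,v_i\rangle|\ \le\ (1+\varepsilon)\sum_i|\langle\theta,v_i\rangle|.\tag{1}$$

**Theorem 5 ([12, Theorem 1], [13, Theorems 1.1 and 2.3]).** Let $0<\varepsilon\le1/2$. Every finite family of vectors in a $d$-dimensional space has an $\varepsilon$-sparsifier with $O(d/\varepsilon^2)$ nonzero entries. If the family is given explicitly, one with $O(d\varepsilon^{-2}\log(d/\varepsilon))$ nonzero entries can be found with high probability in randomized polynomial time.

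The next lemma turns this approximation into an exact statement.

**Lemma 6.** Let $M\ge1$ and $0<\sigma\le1$. Suppose that $\hat x=\sum_iv_i$ $M$-dominates $\hat x+(1+\sigma)(x-\hat x)$ for every $x\in\mathcal U$. Let $c$ be an $\varepsilon$-sparsifier with $\varepsilon=\sigma/(2M)$. Then
$$r=(1+\varepsilon)\hat x-\sum_ic_iv_i$$
lies in $K$. The vectors $v_i$ with $c_i>0$, together with the rays of any decomposition of $r$, cover $\mathcal U$. In particular, $O(dM^2/\sigma^2)$ extreme rays cover $\mathcal U$.

*Proof.* Taking unit vectors for $\theta$ in (1) gives $r\ge0$, so $r\in K$.

Let $\theta$ be nonnegative on all selected rays. Put $a=\langle\theta,\hat x\rangle$ and $N=\sum_i\langle\theta,v_i\rangle_-$, so that $\sum_i|\langle\theta,v_i\rangle|=a+2N$. By (1) and $\langle\theta,r\rangle\ge0$,
$$(1-\varepsilon)(a+2N)\le\sum_ic_i\langle\theta,v_i\rangle\le(1+\varepsilon)a.$$
Hence $(1-\varepsilon)N\le\varepsilon a$, which implies $a\ge0$ and $MN\le\sigma a$. For $x\in\mathcal U$, domination now gives
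$$(1+\sigma)\langle\theta,x\rangle=\big\langle\theta,\hat x+(1+\sigma)(x-\hat x)\big\rangle+\sigma a\ \ge\ -MN+\sigma a\ \ge\ 0.$$
By Farkas' lemma, $x$ lies in the conic hull of the selected rays. The size bound follows from Theorem 5, since Carathéodory's theorem decomposes $r$ into at most $d$ rays. ∎

## 5 Path pools under budgeted and interval uncertainty

### 5.1 The random-walk decomposition

Consider the random walk that leaves a node $v$ along an edge $e$ with probability $p_e=\hat f_e/\hat f(v)$. Put $\hat w_P=|\hat f|\prod_{e\in P}p_e$. Induction in topological order shows that the walk from $s$ uses $e$ with probability $\hat f_e/|\hat f|$. Therefore
$$\hat f=\sum_P\hat w_P\mathbf 1_P.\tag{2}$$

We will show that (2) dominates all nearby flows. Comparing it path by path with the random-walk decomposition of a scenario only gives $M=\exp(O(\delta\min\{\Gamma,\ell\}))$. To replace $\delta$ by $\delta^2$, we use random multipliers for which branching costs nothing and merging costs only a variance. Below, $U$ is uniform on $[0,1]$.

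**Lemma 7.** For every $0<\beta<1$ there are a constant $c_\beta$ and functions $Q_g:[0,1]\to[0,2]$, for $g\in[-\beta,\beta]$, with the following properties.

1. $Q_g$ is affine in $g$, and $\mathbb E\,Q_g(U)=1+g$.
2. Let $\gamma\in[-\beta,\beta]$ be a random variable independent of $U$, with mean $\bar g$. Let $a>0$ and $b\ge a(1+c_\beta\operatorname{Var}\gamma)$. Then every convex piecewise linear $\varphi:[0,2b]\to\mathbb R$ with $\varphi(0)=0$ satisfies
$$\tfrac1a\,\mathbb E\,\varphi\big(aQ_\gamma(U)\big)\ \le\ \tfrac1b\,\mathbb E\,\varphi\big(bQ_{\bar g}(U)\big).$$

*Proof.* Choose smooth bijections $Q_{\pm\beta}:[0,1]\to[0,2]$ with positive derivative and integrals $1\pm\beta$. For example, use $2(e^{\alpha u}-1)/(e^\alpha-1)$ with suitable values of $\alpha$. Linear interpolation defines $Q_g=Q_0+g\kappa$, which satisfies property 1. We have $\kappa(0)=\kappa(1)=0$, and there is $\Lambda=\Lambda(\beta)\ge1$ with
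$$1/\Lambda\le Q_g'\le\Lambda,\qquad|\kappa'|\le\Lambda.$$
Set $c_\beta=2\Lambda^6/(1-\beta)$ and $\nu=\operatorname{Var}\gamma$.

Property 2 holds with equality for linear $\varphi$. Every admissible $\varphi$ is a linear function plus a nonnegative combination of functions $(z-ak)_+$ with $k>0$. Writing $H(k,g)=\mathbb E(Q_g(U)-k)_+$, it therefore suffices to prove
$$\mathbb E\,H(k,\gamma)\le H(ka/b,\bar g).\tag{3}$$
The left side vanishes for $k\ge2$, so let $0<k<2$.

*Case 1: $\nu\le\Lambda^{-6}$.* Let $u=Q_g^{-1}(k)$. Then $u\le\Lambda k$ and $(2-k)/\Lambda\le1-u\le\Lambda(2-k)$. Differentiating $H=\int_u^1(Q_g-k)$ gives $\partial_gH=\int_u^1\kappa$ and
$$\partial_g^2H=\frac{\kappa(u)^2}{Q_g'(u)}\le\Lambda^3u(1-u)\le\Lambda^5k(2-k).$$
By Taylor's theorem,
$$\mathbb E\,H(k,\gamma)\le H(k,\bar g)+\tfrac12\Lambda^5k(2-k)\,\nu.$$
On the other hand, $\Pr[Q_{\bar g}(U)>k]\ge(2-k)/\Lambda$, so
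$$H(ka/b,\bar g)\ge H(k,\bar g)+(1-a/b)\,k(2-k)/\Lambda.$$
Since $a/b\le1/(1+\Lambda^6\nu)\le1-\Lambda^6\nu/2$, inequality (3) follows.

*Case 2: $\nu>\Lambda^{-6}$.* Now $a/b\le(1-\beta)/2$. For $z\in[0,2]$ we have $\min\{z,k\}\ge kz/2$. Hence
$$\mathbb E\,H(k,\gamma)\le(1+\bar g)(1-k/2)\le1+\bar g-ka/b\le H(ka/b,\bar g).\qquad∎$$

Let $f$ be a flow with relative deviation $g$, and put $g_v=f(v)/\hat f(v)-1$ for $v\ne t$. This is the $\hat f$-weighted mean of $g$ over the edges leaving $v$. For internal $v$, flow conservation makes it the weighted mean over the entering edges as well. Define
$$\nu_v=\sum_{e\text{ enters }v}\frac{\hat f_e}{\hat f(v)}(g_e-g_v)^2,\qquad R(f)=\max_P\sum_{v\text{ internal on }P}\nu_v.$$
We have $\nu_v\le\max_{e\text{ enters }v}g_e^2$, and different nodes have different entering edges. Consequently,
$$R(f)\le\delta^2\min\{\Gamma,\ell\}\qquad\text{for all }f\in\mathcal U(\delta,\Gamma).\tag{4}$$

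**Lemma 8.** If $\|g\|_\infty\le\beta<1$, then (2) $M$-dominates $f$ with $M=2\exp(c_\beta R(f))$.

*Proof.* Fix $\theta$. Let $P_v$ be the path of the random walk from $v$ to $t$. For $z\in[0,M]$ define
$$\varphi_v(z)=\min\big\{\mathbb E[\rho(P_v)\,\theta(P_v)]:\ 0\le\rho\le M,\ \ \mathbb E\,\rho(P_v)=z\big\},$$
where $\rho$ ranges over functions on $v$-$t$-paths. As the value function of a linear program, $\varphi_v$ is convex and piecewise linear. Moreover $\varphi_v(0)=0$ and $\varphi_t\equiv0$. For $v\ne t$ and any numbers $z_e\in[0,M]$, combining optimal solutions according to the first edge gives
$$\varphi_v\Big(\sum_{e=(v,w)}p_ez_e\Big)\le\sum_{e=(v,w)}p_e\big(\theta_ez_e+\varphi_w(z_e)\big).\tag{5}$$

Set $a_s=1$ and, for internal $w$,
$$a_w=(1+c_\beta\nu_w)\max_{(v,w)\in E}a_v.$$
By the definition of $R(f)$, we have $2a_v\le M$ for all $v\ne t$. For $v\ne t$ and $e=(v,w)$, put
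$$J_v=\frac{\hat f(v)}{a_v}\,\mathbb E\,\varphi_v\big(a_vQ_{g_v}(U)\big),\qquad J_e=\frac{\hat f_e}{a_v}\,\mathbb E\,\varphi_w\big(a_vQ_{g_e}(U)\big).$$

*Branching.* Apply (5) with $z_e=a_vQ_{g_e}(U)$. Since $Q_g$ is affine in $g$, we have $\sum_ep_ez_e=a_vQ_{g_v}(U)$. Taking expectations and multiplying by $\hat f(v)/a_v$ yields
$$J_v\le\sum_{e\text{ leaves }v}(\theta_ef_e+J_e).\tag{6}$$

*Merging.* Let $w$ be internal and $a=\max_{(v,w)\in E}a_v$. Let $\gamma$ equal $g_e$ with probability $\hat f_e/\hat f(w)$, for $e$ entering $w$. It has mean $g_w$ and variance $\nu_w$. Convexity and $\varphi_w(0)=0$ imply that $\varphi_w(\lambda z)/\lambda$ is nondecreasing in $\lambda>0$. Together with Lemma 7, this gives
$$\sum_{e\text{ enters }w}J_e\le\frac{\hat f(w)}{a}\,\mathbb E\,\varphi_w\big(aQ_\gamma(U)\big)\le J_w.\tag{7}$$

Edges entering $t$ have $J_e=0$. Sum (6) over all $v\ne t$ and apply (7). The terms of the internal nodes cancel, leaving $J_s\le\langle\theta,f\rangle$. Finally, $\varphi_s\ge-M\,\mathbb E[\theta(P_s)_-]$ everywhere, so
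$$\langle\theta,f\rangle\ge J_s\ge-M\sum_P\hat w_P\,\theta(P)_-.\qquad∎$$

### 5.2 Size and computation of the pool

**Theorem 9.** For every $\delta_0\in(0,1)$ there is a constant $C$ with the following property. For every acyclic network with a positive nominal flow and every $R\ge0$, some pool of at most $Cd\,e^{CR}$ paths covers all flows $f$ with $\|g\|_\infty\le\delta_0$ and $R(f)\le R$. In particular, for $\delta\le\delta_0$, the set $\mathcal U(\delta,\Gamma)$ is covered by at most
$$C\,d\,\exp\big(C\delta^2\min\{\Gamma,\ell\}\big)$$
paths.

*Proof.* Let $\sigma=(1-\delta_0)/2$ and $\beta=(1+\sigma)\delta_0<1$. The flow $f'=\hat f+(1+\sigma)(f-\hat f)$ has relative deviation $(1+\sigma)g$, so $R(f')\le4R$. By Lemma 8, decomposition (2) $M$-dominates $f'$ with $M=2e^{4c_\beta R}$. Now apply Lemma 6 and (4). ∎

When $\delta^2\min\{\Gamma,\ell\}$ is bounded, this pool is within a constant factor of the optimum on every network, because $d$ paths are always necessary.

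Decomposition (2) may be too large to list, so the algorithm samples from it. Let $\varepsilon=\sigma/(2M)$, with $\sigma$ and $M$ as in the last proof.

**Algorithm 1 (Pool construction).**

1. Repeat $T=O(md\,\varepsilon^{-2}\log(1/\varepsilon))$ times: choose an edge uniformly at random, and extend it backward to $s$ and forward to $t$. Choose each further edge with probability proportional to its nominal flow.
2. For each sampled path $P$, form the vector $\hat w_P\mathbf 1_P/(Tq_P)$, where $q_P=\frac{\hat w_P}{m}\sum_{e\in P}1/\hat f_e$.
3. Compute an $(\varepsilon/3)$-sparsifier of these vectors by [13]. Let $f^*$ be their reweighted sum.
4. Return the retained paths, together with at most $m$ paths decomposing $(1+\varepsilon)\hat f-f^*$.

**Theorem 10.** Fix $\delta_0$. With probability at least $2/3$, Algorithm 1 returns a pool of $O(m\log(2m))\,e^{O(R)}$ paths covering the flows in Theorem 9. It uses a number of arithmetic operations polynomial in $m$ and $e^R$.

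*Proof.* We use Schechtman's sampling argument [19]. Given the initial edge $e$, step 1 produces a path $P\ni e$ with probability $\hat w_P/\hat f_e$. So it produces $P$ with overall probability $q_P$.

The expression $\|\theta\|=\sum_P\hat w_P|\theta(P)|$ is a norm on the $d$-dimensional dual of $L$. Let $A_e$ and $A_v$ be the means of $\theta(P_s)$ conditioned on visiting $e$ and $v$, respectively. Then $|A_e|\le\|\theta\|/\hat f_e$ and $|A_v|\le\|\theta\|/\hat f(v)$.

Let $\Psi_v$ and $\Phi_v$ be the mean $\theta$-weights before and after $v$, given that $v$ is visited. By the Markov property, $A_v=\Psi_v+\Phi_v$, and $A_e=\Psi_v+\theta_e+\Phi_w$ for $e=(v,w)$. Telescoping gives
$$\theta(P)=\sum_{e\in P}A_e-\sum_{v\text{ internal on }P}A_v,\qquad\text{hence}\qquad|\theta(P)|\le2\|\theta\|\sum_{e\in P}\frac1{\hat f_e}.$$
Thus $\hat w_P|\theta(P)|/q_P$ lies in $[0,2m\|\theta\|]$, and its mean under $q$ is $\|\theta\|$.

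By Chernoff's bound, the average of $T$ samples has relative error above $\varepsilon/12$ with probability at most $2\exp(-\Omega(T\varepsilon^2/m))$. The unit sphere of $\|\cdot\|$ has an $(\varepsilon/12)$-net of size at most $(36/\varepsilon)^d$. With probability at least $0.9$, the estimate therefore holds on the whole net. The triangle inequality extends it to all $\theta$, with relative error $\varepsilon/3$.

After step 3 we thus have an $\varepsilon$-sparsifier of (2), and Lemma 6 applies. The size and time bounds follow from Theorem 5 and $1/\varepsilon=O(e^{4c_\beta R})$. ∎

Once a scenario is revealed, its weights are found by a linear program over the pool.

### 5.3 Integer weights and inexact flows

**Theorem 11.** Let $\delta\le\delta_0<1$, and suppose that $\hat f_e\ge2mn/(1-\delta_0)$ for all $e$. Then some pool of $O(m)\exp(O(\delta^2\min\{\Gamma,\ell\}))$ paths decomposes every integer flow in $\mathcal U(\delta,\Gamma)$ with nonnegative integer weights. The constants depend only on $\delta_0$.

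*Proof.* For every node $v$, fix an $s$-$v$-path $S_v$ and a $v$-$t$-path $T_v$. Form the $s$-$t$-paths $B_v=S_vT_v$ for internal $v$ and $B_e=S_v\,e\,T_w$ for $e=(v,w)$. Every flow $r$ satisfies
$$r=\sum_er_e\mathbf 1_{B_e}-\sum_{v\text{ internal}}r(v)\mathbf 1_{B_v}.\tag{8}$$
Indeed, the identity telescopes for a single path, and both sides are linear in $r$.

Set aside the flow $q=m\sum_{v\text{ internal}}\mathbf 1_{B_v}$. Since $q_e\le mn$, we have $\hat f-q\ge(1+\delta_0)\hat f/2$. For $f\in\mathcal U(\delta,\Gamma)$, the vector $f-q$ therefore lies in the set $\mathcal U(\delta',\Gamma)$ around the nominal flow $\hat f-q$, where
$$\delta'=\frac{2\delta}{1+\delta_0}\le\frac{2\delta_0}{1+\delta_0}<1.$$
Take the pool of Theorem 9 for that set, and add all paths $B_e$ and $B_v$.

Let $f$ be integer. Write $f-q=\sum_Pw_P\mathbf 1_P$ with at most $m$ positive weights. The remainder $r=f-q-\sum_P\lfloor w_P\rfloor\mathbf 1_P$ is a nonnegative integer flow of value at most $m$, so $r(v)\le m$ for all $v$. By (8),
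$$f=\sum_P\lfloor w_P\rfloor\mathbf 1_P+\sum_er_e\mathbf 1_{B_e}+\sum_{v\text{ internal}}\big(m-r(v)\big)\mathbf 1_{B_v}.$$
All coefficients are nonnegative integers. ∎

In [1], a scenario consists of integer bounds $f^{l,\xi}\le f^{u,\xi}$. Both *MA* and *LA* minimize the number of paths plus the worst-case total weight $\mathcal W$. We consider them with no prior cap on the number of paths.

**Corollary 12.** Under the assumptions of Theorem 11, suppose that each scenario has a feasible integer flow of minimum value that lies in $\mathcal U(\delta,\Gamma)$. Then one pool attains the minimum total weight in every scenario, and
$$\mathrm{OPT}(LA)\le\mathrm{OPT}(MA)+O(m)\exp\big(O(\delta^2\min\{\Gamma,\ell\})\big),$$
regardless of the number of scenarios.

*Proof.* Decompose these flows by Theorem 11. The total weight of a decomposition equals the value of its flow, so no solution of *MA* has a smaller $\mathcal W$. ∎

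The condition on the scenarios holds, for example, if each is feasible and satisfies $(1-\delta z_e)\hat f_e\le f^{l,\xi}_e\le f^{u,\xi}_e\le(1+\delta z_e)\hat f_e$ for some $z\in[0,1]^E$ with $\sum_ez_e\le\Gamma$.

### 5.4 Lower bounds

**Theorem 13.** Let $G$ consist of parallel copies of $H_k$ that share only $s$ and $t$, with $m$ edges in total. For $0<\delta<1$ and $\Gamma\ge2k$, every pool covering $\mathcal U(\delta,\Gamma)$ has at least $\frac m4\exp(\delta^2k/72)$ paths.

*Proof.* Each path stays in one copy. Fix a copy, and let $S\subseteq\{\pm1\}^k$ describe its pool paths. The scenario that equals $f^\tau$ on this copy and is nominal elsewhere forces $\delta\tau\in\operatorname{conv}S$. As this holds for every $\tau$,
$$\max_{y\in S}\langle\theta,y\rangle\ge\delta\|\theta\|_1\qquad\text{for all }\theta\in\mathbb R^k.$$

Let $\theta$ be standard Gaussian and put $p=e^{-\delta^2k/72}$. For each $y\in S$, we have $\Pr[|\langle\theta,y\rangle|>\delta k/6]\le p$. Šidák's inequality [20] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
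$$(1-p)^{|S|}\le\Pr\big[\|\theta\|_1\le k/6\big]\le\frac{(k/3)^k}{k!\,(2\pi)^{k/2}}\le\Big(\frac{e}{3\sqrt{2\pi}}\Big)^k\le e^{-k}.$$
If $p\le1/2$, then $1-p\ge e^{-2p}$, so $|S|\ge k/(2p)$. If $p>1/2$, the same bound follows from $|S|\ge k+1$. Summing over the $m/(2k)$ copies proves the claim. ∎

Given $\Gamma\ge2$ and a path length bound $\ell$, take $k=\lfloor\min\{\Gamma/2,\ell\}\rfloor$. This shows that Theorem 9 is optimal up to its constants. If $F$ and $\delta F$ are integers, the proof uses only integer scenarios.

**Remark 14.** Theorem 11 needs some lower bound on $\hat f$. Take $H_k$ with $F=2$, $\delta=1/2$ and $\Gamma=2j$. The uncertainty set contains at least $\binom kj$ integer flows of value 4. With integer weights, each is a sum of four pool paths, so $|\mathcal P|^4\ge\binom kj$. For fixed $j$, the pool has size $\Omega(m^{\Gamma/8})$.

## 6 A robust Carathéodory theorem

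The random walk is specific to networks, but the budgeted bound is not. Let $K=L\cap\mathbb R^m_{\ge0}$ for an arbitrary $d$-dimensional subspace $L$, and let $\hat x\in K$ be positive. Rescaling coordinates preserves relative deviations and extreme rays, so we may assume that $\hat x=\mathbf 1$.

Let $\psi(u)=\cos^2(\pi u/2)$ for $|u|\le1$, and $\psi(u)=0$ otherwise. This is an even, log-concave probability density. Let $Z$ be the random vector in $L$ with density $p(z)$ proportional to $\prod_e\psi(z_e)$. Then $\mathbf 1+Z\in K$ and $\mathbb EZ=0$.

**Lemma 15.** There is an absolute constant $c_0$ such that, for all $\theta\in\mathbb R^m$ and all $h\in L$ with $\|h\|_\infty<1$,
$$\Pr\big[\langle\theta,Z\rangle\le\langle\theta,h\rangle\big]\ \ge\ \frac14\prod_e(1-h_e^2)^{2c_0}.$$

*Proof.* For $0\le a<1$, let $\psi_a(u)=\sqrt{\psi(u+a)\psi(u-a)}$. It equals $\cos^2(\pi u/2)-\sin^2(\pi a/2)$ for $|u|\le1-a$ and vanishes elsewhere. Thus $\psi_a$ is even and log-concave, and $\psi_a/\psi$ is nonincreasing in $|u|$ on $(-1,1)$. Its integral is
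$$A(a)=(1-a)\cos\pi a+\frac{\sin\pi a}{\pi}.$$
The ratio $\log A(a)/\log(1-a^2)$ is continuous on $(0,1)$, with limits $\pi^2/2$ at $0$ and $3$ at $1$. Hence $A(a)\ge(1-a^2)^{c_0}$ for an absolute constant $c_0$.

We claim that
$$\int_L\prod_e\psi_{|h_e|}(z_e)\,dz\ \ge\ \prod_eA(|h_e|)\int_L\prod_e\psi(z_e)\,dz.\tag{9}$$
Replace the factors one at a time. When coordinate $e$ is treated, let $W(u)$ be the integral of the product of the other current factors over the slice $\{z\in L:z_e=u\}$. These slices are nonempty because $\mathbf 1\in L$. Marginals of log-concave functions are log-concave by Prékopa's theorem [21]. So $W$ is even and log-concave, and therefore nonincreasing in $|u|$.

Two nonincreasing functions of $|u|$ have nonnegative covariance under the density $\psi$. Applying this to $W$ and $\psi_a/\psi$ gives $\int\psi_aW\ge A(a)\int\psi W$. Repeating the step for every coordinate proves (9).

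By (9),
$$I:=\int_L\sqrt{p(z+h)\,p(z-h)}\,dz\ \ge\ \prod_e(1-h_e^2)^{c_0}.$$
The integrand is even, so the region $\langle\theta,z\rangle\le0$ contributes at least $I/2$. The Cauchy–Schwarz inequality on this region gives
$$\frac{I^2}4\le\int_{\langle\theta,z\rangle\le0}p(z+h)\,dz=\Pr\big[\langle\theta,Z\rangle\le\langle\theta,h\rangle\big].\qquad∎$$

**Theorem 16.** There is an absolute constant $C$ with the following property. Let $K=\{x\ge0:Ax=0\}$ have dimension $d$, let $\hat x\in K$ be positive, and let $B\ge0$. Then at most $Cd\,e^{CB}$ extreme rays of $K$ cover all $x\in K$ whose relative deviation $g$ satisfies
$$\|g\|_\infty<1\qquad\text{and}\qquad\prod_e(1-g_e^2)\ge e^{-B}.$$
In particular, $Cd\,(1-\delta^2)^{-C\Gamma}$ extreme rays cover $\mathcal U(\delta,\Gamma)$.

*Proof.* Let $r_1,\dots,r_T$ span the extreme rays. Using a triangulation of $K$, write $\mathbf 1+Z=\sum_i\lambda_i(Z)r_i$ with bounded measurable $\lambda_i\ge0$. Put $v_i=\mathbb E[\lambda_i(Z)]\,r_i$. Then $\mathbf 1=\sum_iv_i$, and subadditivity of the negative part gives
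$$\sum_i\langle\theta,v_i\rangle_-\ \ge\ \mathbb E\big[\langle\theta,\mathbf 1+Z\rangle_-\big].\tag{10}$$

Let $x=\mathbf 1+g$ be as in the statement. Put $\sigma=e^{-B}/3$ and $h=(1+\sigma)g$. Since $(1+\sigma)^2-1\le e^{-B}\le1-g_e^2$, we have $1-h_e^2\ge(1-g_e^2)^2>0$.

By Lemma 15, the event $\langle\theta,\mathbf 1+Z\rangle\le\langle\theta,\mathbf 1+h\rangle$ has probability at least $1/M$, where $M=4e^{4c_0B}$. The right side of (10) is therefore at least $\langle\theta,\mathbf 1+h\rangle_-/M$. So the decomposition $M$-dominates $\mathbf 1+h$, and Lemma 6 gives $O(dM^2/\sigma^2)$ rays.

For the last claim, convexity gives $-\log(1-g_e^2)\le-\frac{|g_e|}{\delta}\log(1-\delta^2)$ whenever $|g_e|\le\delta$. We may thus take $B=-\Gamma\log(1-\delta^2)$. ∎

**Corollary 17.** Let $P=\{x\ge0:Ax=b\}$ be a polytope of dimension $d\ge1$, and let $\hat x\in P$ be positive. Some $O(d)(1-\delta^2)^{-O(\Gamma)}$ vertices of $P$ contain in their convex hull all $x\in P$ with $\|g\|_\infty\le\delta<1$ and $\|g\|_1\le\delta\Gamma$. For $0<r<1$, some $O(d)(1-r^2)^{-O(1)}$ vertices contain in their convex hull the Dikin ellipsoid $\{x\in P:\|g\|_2\le r\}$.

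*Proof.* Since $P$ is bounded, the cone it generates is $\{x\ge0:Ax\in\mathbb Rb\}$. Its extreme rays correspond to the vertices of $P$, and a conic combination of vertices that lies in $P$ is a convex combination. Apply Theorem 16, using $\prod_e(1-g_e^2)\ge1-\|g\|_2^2$ for the second claim. ∎

For example, $O(N^2)(1-\delta^2)^{-O(\Gamma)}$ fixed permutation matrices decompose every doubly stochastic matrix in a budgeted neighborhood of a given $N\times N$ one. Theorem 16 also applies to networks with cycles, where the pool consists of paths and cycles.

## 7 Conclusions

For relative deviations bounded away from 1, the worst-case number of paths that must be fixed in advance is $\Theta(m)\exp(\Theta(\delta^2\min\{\Gamma,\ell\}))$. This holds for real weights, and for integer weights when the nominal values are large enough. The number of scenarios plays no role, and a pool of nearly this size can be sampled from the nominal flow alone. The budgeted upper bound holds for every polyhedral cone in standard form.

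The constants have not been optimized, and we report no experiments. The results do not cover scenarios in which an edge loses all of its flow, or changes of bounds that move the optimal flow far from the nominal one. Both are natural next cases. It also remains open whether, for general cones, the path length $\ell$ can be replaced by the largest support of an extreme ray.
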